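# A Short Proof of the Convergence Rates of the QR-PCA in Conditional Quantile Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main theorem of Chen (2022), on the convergence rates of the QR-PCA. We first linearize the sieve quantile regressions, uniformly in the quantile index, by conditioning on the observations they fit exactly. A finite union bound then replaces empirical process theory, and one inequality yields consistency, the rate and the linearization together. We then pass to the factor model through exact matrix identities. The argument also gives Chen's Gaussian approximation, and it removes the conditions that tie the sieve error to $\log N$.

## 1 Introduction

Conditional factor models let pricing errors and risk exposures depend on observed characteristics (Connor, Hagmann and Linton, 2012; Kelly, Pruitt and Su, 2019). They are usually fitted by least squares, which is fragile under heavy tails. Chen (2022) instead models the $\tau$th conditional quantile of the return $y_{it}$ given the characteristics $z_{it}\in\mathbf R^M$:

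$$Q_t(\tau,z_{it})=\alpha(\tau,z_{it})+\beta(\tau,z_{it})'f_t(\tau),\qquad i\le N,\ t\le T. \tag{1}$$

Here $f_t(\tau)\in\mathbf R^{K(\tau)}$ is latent. Chen's estimator, the QR-PCA, runs a sieve quantile regression in each period and takes principal components of the coefficients. The main result (Chen, 2022, Theorem 3.1) gives five rates that are uniform in $\tau$, and a faster pointwise rate for the factors. Its difficulty lies in the quantile regressions, whose dimension $p$ grows with $N$. Chen handles them by quoting Theorems 1 and 2 of Belloni, Chernozhukov, Chetverikov and Fernández-Val (2019), a uniform rate and a uniform linearization.

Our first contribution is an elementary proof of all six statements, including this step. At every $\tau$, an extreme solution of the quantile regression passes through $p$ observations. There are thus at most $N^p$ candidates, and the list does not depend on $\tau$. Each candidate is independent of the $N-p$ observations that do not define it, so the scalar Bernstein inequality applies to its score. A union bound gives one inequality, (A.7), with the estimation error on both sides. Solving it gives the rate, and substituting the rate back gives the linearization. We need no VC or entropy bound for a function class, no symmetrization or chaining, and no preliminary consistency proof.

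Our second contribution comes from the same calculation. Chen's conditions $J^{-\kappa}\log N=o(1)$ and $J^{1-\kappa}\log N=o(1)$, where $J^{-\kappa}$ is the sieve error, are never used. The Gaussian approximation (Chen, 2022, Theorem 3.2) follows in two more paragraphs, with one term fewer in its remainder.

Several papers linearize quantile regressions of growing dimension. He and Shao (2000) treat a single quantile. The closest results to ours are those of Belloni et al. (2019) and Chao, Volgushev and Cheng (2017), which are uniform in $\tau$. Both control a process indexed by a continuum of coefficient vectors, through covering numbers of function classes and empirical process inequalities. We evaluate the sample score only at finitely many coefficient vectors.

The ingredients are known. The description of the solutions in Lemma A.1 is due to Koenker and Bassett (1978). Portnoy (2012) sums over the same $p$-subsets to approximate the density of the estimator when $p$ is fixed. Conditioning on a determining subsample and taking a union bound is the sample compression argument of Littlestone and Warmuth (1986) and Floyd and Warmuth (1995). Attias, Hanneke, Kontorovich and Sadigurschi (2024) obtain compression schemes for regression from linear programming. Exploiting the small variance of a difference of indicators goes back to Bahadur (1966), and we take the pivotal process $\mathbb U_t$ from Belloni et al. (2019). Identities (A.2)–(A.4) are a compact form of Chen's equations (A.4)–(A.6). What we add is the use of compression to get the rate and the uniform linearization in one step, for which we know of no earlier source.

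Section 2 recalls the estimator, Section 3 states the theorems, and Section 4 concludes. The appendices contain the proofs.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The vector of $T$ ones is $1_T$, and $M_T=I_T-1_T1_T'/T$. Constants $c,C>0$ may change from line to line but never depend on $N$, $J$, $\tau$ or $z$.

## 2 The QR-PCA

Let $\bar\phi$ be a vector of $J$ univariate basis functions. Put $p=JM$ and $\phi(z)=(\bar\phi(z_1)',\ldots,\bar\phi(z_M)')'\in\mathbf R^p$. Write

$$\alpha(\tau,z)=a(\tau)'\phi(z)+r(\tau,z),\qquad \beta(\tau,z)=B(\tau)'\phi(z)+\delta(\tau,z), \tag{2}$$

where $r$ and $\delta$ are the sieve errors. Let $F(\tau)=(f_1(\tau),\ldots,f_T(\tau))'$.

With $\rho_\tau(u)=(\tau-1\{u\le0\})u$, take any

$$\tilde Y_t(\tau)\in\arg\min_b\sum_{i=1}^N\rho_\tau(y_{it}-\phi(z_{it})'b), \tag{3}$$

and set $\tilde Y(\tau)=(\tilde Y_1(\tau),\ldots,\tilde Y_T(\tau))$. From now on we often omit the argument $\tau$. The columns of $\hat B$ are orthonormal eigenvectors of $\tilde YM_T\tilde Y'/T$ for its $K$ largest eigenvalues, in decreasing order. The other estimators are

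$$\hat a=(I_p-\hat B\hat B')\tilde Y1_T/T,\quad \hat F=\tilde Y'\hat B,\quad \hat\alpha(\tau,z)=\hat a'\phi(z),\quad \hat\beta(\tau,z)=\hat B'\phi(z). \tag{4}$$

## 3 Asymptotic Analysis

As in Chen (2022), $M$ and $T$ are fixed, the factors are nonrandom, $K(\tau)\le T-1$ is known, and $N,J\to\infty$. The index $\tau$ ranges over a set $\mathcal T$.

### 3.1 Rate of Convergence

Let $\mathcal Z_t$ be the support of $z_{it}$. Let $G_t(\cdot|z)$ and $g_t(\cdot|z)$ be the distribution function and density of $y_{it}$ given $z_{it}=z$. Let $\xi_J$ be the supremum of $\|\bar\phi\|$ over the supports of all the characteristics, so that $\|\phi(z)\|\le\sqrt M\xi_J$. The following conditions hold for all $t\le T$, $\tau\in\mathcal T$ and $z\in\mathcal Z_t$.

**Assumption 3.1** (Sampling).
(i) The pairs $(y_{it},z_{it})$, $i\le N$, are i.i.d.
(ii) $g_t(\cdot|z)\le C$.
(iii) $g_t(Q_t(\tau,z)|z)\ge c$.
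(iv) $g_t(\cdot|z)$ is $C$-Lipschitz on $\{y:0<G_t(y|z)<1\}$, and $\mathcal T\subset[\tau_0,1-\tau_0]$ for a fixed $\tau_0>0$.

Part (iv) is what we use of Chen's condition that the density has a bounded derivative on its support. A density with that property is $C$-Lipschitz on the whole line, and (iii) then forces $\min\{\tau,1-\tau\}\ge c^2/(2C)$. One may also read Chen's condition as allowing jumps at the two ends of the support. In that case the restriction on $\mathcal T$ is the standing one in Belloni et al. (2019), whose theorems Chen applies. No moments of $y_{it}$ are assumed, and dependence over $t$ is unrestricted.

**Assumption 3.2** (Sieve).
(i) The eigenvalues of $E[\phi(z_{it})\phi(z_{it})']$ lie in $[c,C]$.
(ii) $\|f_t(\tau)\|\le C$.
(iii) $|r(\tau,z)|+\|\delta(\tau,z)\|\le CJ^{-\kappa}$ for a fixed $\kappa>0$.
(iv) $\|a+Bf_t-\theta_t\|\le CJ^{-\kappa}\xi_J^{-1}$, where $\theta_t(\tau)$ minimizes $E[\rho_\tau(y_{it}-\phi(z_{it})'b)-\rho_\tau(y_{it})]$ over $b$.

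**Assumption 3.3** (Identification).
(i) $a'B=0$.
(ii) $\|a\|\le C$.
(iii) The eigenvalues of $B'B$ lie in $[c,C]$.
(iv) The eigenvalues of $\Sigma_F=F'M_TF/T$ are at least $c$.

These are Chen's Assumptions 3.2 and 3.3, except that we bound only the total sieve errors and not each additive component. Chen denotes $\theta_t$ by $\beta_t$. Define the rotation $H=F'M_T\hat F(\hat F'M_T\hat F)^{-1}$.

**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold and $J\xi_J^2\log^2N=o(N)$. Then*

$$\sup_{\tau\in\mathcal T}\Big\{\|\hat a-a\|^2+\|\hat B-BH\|_F^2+\frac1T\|\hat F-F(H')^{-1}\|_F^2\Big\}=O_p\Big(\frac JN+\frac1{J^{2\kappa}\xi_J^2}\Big), \tag{5}$$

$$\max_{t\le T}\sup_{\tau\in\mathcal T,\,z\in\mathcal Z_t}\Big\{|\hat\alpha(\tau,z)-\alpha(\tau,z)|^2+\|\hat\beta(\tau,z)-H'\beta(\tau,z)\|^2\Big\}=O_p\Big(\frac{J\xi_J^2}N+\frac1{J^{2\kappa}}\Big). \tag{6}$$

*If moreover $J^3\xi_J^2\log^2N=o(N)$, then for each $\tau\in\mathcal T$,*

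$$\frac1T\|\hat F-F(H')^{-1}\|_F^2=O_p\Big(\frac1N+\frac1{J^{2\kappa}\xi_J^2}\Big). \tag{7}$$

These are all six conclusions of Chen's Theorem 3.1. Both growth conditions come from the remainder of the linearization of (3), which has order

$$\gamma_N=\frac{J^{3/4}\xi_J^{1/2}\log^{1/2}N}{N^{3/4}}+\frac1{J^\kappa\xi_J}.$$

The first condition says that the first term of $\gamma_N$ is $o(\sqrt{J/N})$. The second says that it is $o(1/\sqrt N)$.

### 3.2 Asymptotic Distribution

The rank $u_{it}=G_t(y_{it}|z_{it})$ is uniform on $(0,1)$ and independent of $z_{it}$. Define

$$\mathbb U_t(\tau)=\frac1{\sqrt N}\sum_{i=1}^N\phi(z_{it})(\tau-1\{u_{it}\le\tau\}),\qquad \Omega_t(\tau)=E[g_t(Q_t(\tau,z_{it})|z_{it})\phi(z_{it})\phi(z_{it})'].$$

The eigenvalues of $\Omega_t(\tau)$ lie in $[c,C]$ by Assumptions 3.1(ii), (iii) and 3.2(i).

**Assumption 3.4** (Gaps and coupling).
(i) Consecutive eigenvalues of $\Sigma_FB'B$ differ by at least $c$.
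(ii) There is a continuous centered Gaussian process $(\mathbb N_t)_{t\le T}$ on $\mathcal T$, with the covariance of $(\mathbb U_t)_{t\le T}$, such that $\max_t\sup_\tau\|\mathbb U_t-\mathbb N_t\|=O_p(\delta_N)$ for some $\delta_N\downarrow0$.

This is Chen's Assumption 3.4. Write $\Sigma_F^{1/2}B'B\Sigma_F^{1/2}=\Upsilon\mathcal V\Upsilon'$, with $\Upsilon$ orthogonal and $\mathcal V$ diagonal and decreasing. Put

$$\mathcal H=\Sigma_F^{1/2}\Upsilon\mathcal V^{-1/2},\qquad B_0=B\mathcal H,\qquad W_0=M_TFB'B_0\mathcal V^{-1}/T.$$

With $\mathbb D=(\Omega_1^{-1}\mathbb N_1,\ldots,\Omega_T^{-1}\mathbb N_T)$ and $\bar f=F'1_T/T$, Chen's Gaussian processes are

$$\begin{aligned}
\mathbb G_B&=\mathbb DW_0,\\
\mathbb G_F&=1_Ta'\mathbb G_B-F(\mathcal H')^{-1}\mathbb G_B'B_0+\mathbb D'B_0,\\
\mathbb G_a&=-B_0\mathbb G_B'a-(I_p-B_0B_0')(\mathbb G_B\mathcal H^{-1}\bar f-\mathbb D1_T/T).
\end{aligned}$$

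We have restored a transpose on $\mathbb D$ in $\mathbb G_F$. We sign each column of $\hat B$ so that its inner product with the matching column of $B_0$ is nonnegative. This convention is implicit in Chen's statement, since flipping a column of $\hat B$ flips that column of $\hat B-BH$ but leaves $\mathbb G_B$ unchanged.

**Theorem 3.2.** *Let Assumptions 3.1–3.4 hold and $J\xi_J^2\log^2N=o(N)$. Then, uniformly over $\tau\in\mathcal T$, each of*

$$\|\sqrt N(\hat a-a)-\mathbb G_a\|,\quad\|\sqrt N(\hat B-BH)-\mathbb G_B\|_F,\quad\|\sqrt N(\hat F-F(H')^{-1})-\mathbb G_F\|_F$$

*is $O_p(\sqrt N\gamma_N+\delta_N)$.*

Chen's bound is $O_p(r_N+\delta_N)$ with $r_N=\sqrt N\gamma_N+J^{(1-\kappa)/2}\log^{1/2}N$, so Theorem 3.2 implies it.

## 4 Conclusion

We derived the rates and the Gaussian approximation of the QR-PCA from the fact that a regression quantile is determined by $p$ observations. Lemma A.4, which carries the probabilistic content, uses the factor structure only to bound the sieve error. It therefore applies to other series quantile regressions as well. We have not revisited Chen's results on the bootstrap or on the number of factors.

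## Appendix A - Proof of Theorem 3.1

Besides basic convexity, we use four textbook facts.

- **Bernstein's inequality.** If $X_1,\ldots,X_n$ are i.i.d. with $|X_i|\le A$ and $EX_i^2\le\sigma^2$, then for $w>0$, $|\sum_i(X_i-EX_i)|\le\sqrt{2n\sigma^2w}+Aw$ with probability at least $1-2e^{-w}$ (Boucheron, Lugosi and Massart, 2013, Theorem 2.10).
- **Doob's inequality.** A right-continuous martingale satisfies $E\sup_{s\le s_1}X_s^2\le4EX_{s_1}^2$.
- **Net of the sphere.** There is a set $V$ of at most $5^p$ unit vectors such that $\|x\|\le2\max_{v\in V}v'x$ for all $x\in\mathbf R^p$. A $1/2$-net does this (Vershynin, 2018, Corollary 4.2.13).
- **Weyl's inequality.** Adding $D$ to a matrix moves each singular value by at most $\|D\|$.

Write $\xi=\xi_J$ and $\gamma=\gamma_N$, and set

$$q=\xi\sqrt{J/N}\log N\to0,\qquad\epsilon=J^{-\kappa}/\xi,\qquad\nu=\sqrt{J/N}+\epsilon,\qquad\eta=\xi J\log N/N.$$

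Then $\eta=q\sqrt{J/N}$ and $\gamma=\sqrt{qJ/N}+\epsilon$. We take $N$ large throughout. In particular $q\le1$, and $\xi\ge1$ because $M\xi^2\ge E\|\phi(z_{it})\|^2\ge cp$. Direct substitution gives

$$\eta\le\gamma\le\nu,\qquad\nu\eta\le\gamma^2,\qquad\nu^2\le\xi\nu^2\le2\eta+2\epsilon\le2\gamma,\qquad\xi\nu\le q+J^{-\kappa}\to0. \tag{A.1}$$

### A.1 Proof of Theorem 3.1

Let $R=\tilde Y-a1_T'-BF'$ and $e=\|R\|_F$. By Lemma A.4 and Assumption 3.2(iv), the $t$th column of $R$ equals $\Omega_t^{-1}\mathbb U_t/\sqrt N+O_p(\gamma)$ uniformly in $\tau$, and $\sup_\tau e=O_p(\nu)=o_p(1)$. We work on the event that $\sup_\tau e$ is below a sufficiently small constant.

The $K$th singular value of $BF'M_T$ is bounded away from zero by Assumption 3.3. By Weyl's inequality, so is that of $\tilde YM_T=BF'M_T+RM_T$. The matrix $\Lambda=\hat F'M_T\hat F$ is diagonal and holds the $K$ largest squared singular values of $\tilde YM_T$, and $\tilde YM_T\hat F=\hat B\Lambda$. Hence $W=M_T\hat F\Lambda^{-1}$ satisfies

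$$\tilde YW=\hat B,\qquad F'W=H,\qquad1_T'W=0,\qquad\|W\|^2=\|\Lambda^{-1}\|\le C.$$

Multiplying the definition of $R$ by $W$ gives

$$\hat B-BH=RW. \tag{A.2}$$

We have $\|H\|=\|F'W\|\le C$. Also $\|BHv\|\ge1-Ce\ge1/2$ for every unit vector $v$, so $\|H^{-1}\|\le C$.

Put $\check F=F(H')^{-1}$. By (A.2), $BF'=(\hat B-RW)\check F'$, so

$$\tilde Y=a1_T'+\hat B\check F'+R(I_T-W\check F').$$

Moreover $\hat B'a=W'R'a$, because $B'a=0$. Substituting these two facts into (4) gives

$$\hat F-\check F=1_Ta'RW+(I_T-\check FW')R'\hat B, \tag{A.3}$$

$$\hat a-a=-\hat BW'R'a+(I_p-\hat B\hat B')R(I_T-W\check F')1_T/T. \tag{A.4}$$

The right sides of (A.2)–(A.4) have Frobenius norm at most $Ce$, which proves (5). Next,

$$\hat\alpha-\alpha=(\hat a-a)'\phi-r,\qquad\hat\beta-H'\beta=(\hat B-BH)'\phi-H'\delta.$$

Both have norm at most $C(\xi e+J^{-\kappa})$, which proves (6).

Finally, fix $\tau$. By (A.2) and (A.3),

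$$\|\hat F-\check F\|_F\le C(\|R'a\|+\|R'B\|_F+e^2).$$

If $\lambda$ is $a$ or a column of $B$, then $E(\lambda'\Omega_t^{-1}\mathbb U_t)^2=\tau(1-\tau)E(\lambda'\Omega_t^{-1}\phi(z_{it}))^2\le C$. Thus $\|R'\lambda\|=O_p(N^{-1/2}+\gamma)$, while $e^2=O_p(\gamma)$ by (A.1). When $J^3\xi^2\log^2N=o(N)$, we have $\gamma\le N^{-1/2}+\epsilon$, and (7) follows. ∎

### A.2 Auxiliary Lemmas

Here Assumptions 3.1 and 3.2 hold and $q\to0$. Fix $t$, drop it from the notation, and write $x_i=\phi(z_i)$.

Call $S\subset\{1,\ldots,N\}$ *elemental* if $|S|=p$ and $\{x_i\}_{i\in S}$ is linearly independent. For such $S$, let $b_S$ solve $x_i'b=y_i$, $i\in S$.

**Lemma A.1.** *With probability approaching one, the following holds for all $\tau\in(0,1)$. Every minimizer in (3) is a convex combination of minimizers of the form $b_S$, and each of the latter satisfies*

$$\Big\|\frac1N\sum_{i=1}^Nx_i(1\{y_i\le x_i'b_S\}-\tau)\Big\|\le C\eta. \tag{A.5}$$

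PROOF: We have $E\|N^{-1}\sum_ix_ix_i'-Ex_1x_1'\|_F^2\le E\|x_1\|^4/N\le CJ\xi^2/N\to0$. So with probability approaching one the $x_i$ span $\mathbf R^p$. The objective is then coercive. Its minimizers form a nonempty compact convex set, which is the convex hull of its extreme points.

Suppose that at a minimizer $b$, all $x_i$ with zero residual are orthogonal to some $v\ne0$. Then the objective is affine along $b+sv$ for small $|s|$, hence constant there, so $b$ is not extreme. Every extreme point is therefore some $b_S$.

For $i\notin S$, $y_i$ has a density given $z_i$ and the observations in $S$. So almost surely, for every elemental $S$, only the residuals in $S$ vanish at $b_S$. If $b_S$ is a minimizer, the subgradient condition reads $\sum_ix_i(w_i-\tau)=0$, where $w_i=1\{y_i\le x_i'b_S\}$ for $i\notin S$ and $w_i\in[0,1]$ for $i\in S$. The left side of (A.5) is thus at most $p\sqrt M\xi/N\le C\eta$. ∎

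For nonrandom $b$, define

$$\psi_i(b,\tau)=x_i(1\{y_i\le x_i'b\}-1\{u_i\le\tau\}),$$

$$m(b,\tau)=E\psi_i(b,\tau)=E[x_i(G(x_i'b|z_i)-\tau)],\qquad h(b,\tau)=\sup_{z\in\mathcal Z}|G(\phi(z)'b|z)-\tau|\le1.$$

**Lemma A.2.** *With probability at least $1-3/N$, for all elemental $S$ and all $\tau\in(0,1]$,*

$$\Big\|\frac1N\sum_{i=1}^N\psi_i(b_S,\tau)-m(b_S,\tau)\Big\|\le C\Big(\sqrt{h(b_S,\tau)\,\eta/\xi}+\eta\Big). \tag{A.6}$$

PROOF: For fixed $b$, we have $1\{y_i\le x_i'b\}=1\{u_i\le G(x_i'b|z_i)\}$ almost surely. Hence, for a unit vector $v$,

$$|v'\psi_i(b,\tau)|\le\sqrt M\xi,\qquad E(v'\psi_i(b,\tau))^2=E\big[(v'x_i)^2\,|G(x_i'b|z_i)-\tau|\big]\le Ch(b,\tau).$$

Fix a set $S$ of size $p$, a vector $v\in V$, and a point $\tau$ of the grid $\{k/N^3:1\le k\le N^3\}$. Condition on the observations in $S$, and suppose they make $S$ elemental. Then $b_S$ is fixed and the other observations remain i.i.d.

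Apply Bernstein's inequality to $v'\psi_i(b_S,\tau)$, $i\notin S$, with $w=6p\log N$, so that $w/N=6M\eta/\xi$. There are at most $N^p5^pN^3\le N^{5p}$ triples $(S,v,\tau)$, and each fails with probability at most $2N^{-6p}$. The $p$ omitted terms contribute at most $2p\sqrt M\xi/N\le C\eta$. So (A.6) holds for all $S$ and all grid points with probability at least $1-2/N$.

The probability that some interval $((k-1)/N^3,k/N^3]$ contains two of the $u_i$ is at most $N^2\cdot N^{-3}=1/N$. Outside this event, rounding $\tau$ up to the grid changes at most one indicator $1\{u_i\le\tau\}$. Since also $\|Ex_i\|\le C\xi$, rounding changes the left side of (A.6) by at most $C\xi/N\le C\eta$. It changes $h$ by at most $N^{-3}\le\xi\eta$. Hence (A.6) extends to every $\tau$. ∎

The next lemma involves no randomness.

**Lemma A.3.** *Let $\tau\in\mathcal T$ and $b\in\mathbf R^p$. Put $\Delta=b-\theta(\tau)$ and $d=\min\{\|\Delta\|,1/\xi\}$. Then:*

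*(i) $h(b,\tau)\le C\xi(d+\epsilon)$;*

*(ii) $\|m(b,\tau)-\Omega\Delta\|\le C\xi(\|\Delta\|+\epsilon)\|\Delta\|$ whenever $\xi\|\Delta\|\le c_0$, for a constant $c_0>0$;*

*(iii) $\|m(b,\tau)\|\ge cd$.*

PROOF: By (1), (2) and Assumptions 3.2(ii)–(iv), $|\phi(z)'\theta-Q(\tau,z)|\le CJ^{-\kappa}=C\xi\epsilon$. So for $s\in[0,1]$,

$$|\phi(z)'(\theta+s\Delta)-Q(\tau,z)|\le C\xi(\|\Delta\|+\epsilon).$$

Since $G(Q(\tau,z)|z)=\tau$ and $g\le C$, this gives (i) when $\|\Delta\|\le1/\xi$. Otherwise $h\le1=\xi d$.

Let $\xi\|\Delta\|\le c_0$ with $c_0$ small. Then $h(\theta+s\Delta,\tau)<\tau_0$ by (i), so the points $\phi(z)'(\theta+s\Delta)$ and $Q(\tau,z)$ lie where $g$ is Lipschitz. The function $m(\cdot,\tau)$ is the gradient of the criterion that $\theta$ minimizes, so $m(\theta,\tau)=0$. Therefore

$$m(b,\tau)-\Omega\Delta=\int_0^1E\Big[\big\{g(x_i'(\theta+s\Delta)|z_i)-g(Q(\tau,z_i)|z_i)\big\}x_ix_i'\Big]ds\;\Delta.$$

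The term in braces is at most $C\xi(\|\Delta\|+\epsilon)$ in absolute value, and $\|Ex_ix_i'\|\le C$. This gives (ii).

The eigenvalues of $\Omega$ are bounded away from zero, and $\xi\epsilon\to0$. So (ii) yields a constant $c_1\in(0,1]$ such that $v'm(\theta+sv,\tau)\ge cs$ for all unit $v$ and $0\le s\le c_1/\xi$. The left side is nondecreasing in $s$ on $[0,\infty)$, because $G$ is monotone. It is therefore at least $c\min\{s,c_1/\xi\}$ for every $s\ge0$. Taking $sv=\Delta$ gives (iii). ∎

**Lemma A.4.** *We have $\sup_{\tau\in\mathcal T}\|\mathbb U_t(\tau)\|=O_p(\sqrt J)$ and*

$$\sup_{\tau\in\mathcal T}\big\|\tilde Y_t(\tau)-\theta_t(\tau)-\Omega_t(\tau)^{-1}\mathbb U_t(\tau)/\sqrt N\big\|=O_p(\gamma).$$

PROOF: Consider the filtration generated by the $z_i$ and the indicators $1\{u_i\le s\}$, $s\le\tau$. Since $P(u_i>\tau\mid u_i>s)=(1-\tau)/(1-s)$ for $s\le\tau$, the process

$$\frac{\mathbb U(\tau)}{1-\tau}=\frac1{\sqrt N}\sum_{i=1}^Nx_i\Big(\frac{1\{u_i>\tau\}}{1-\tau}-1\Big)$$

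is a martingale on $[0,1-\tau_0]$. Doob's inequality, applied to each coordinate, gives $E\sup_{\tau\le1-\tau_0}\|\mathbb U(\tau)\|^2\le4E\|x_1\|^2/\tau_0\le CJ$. This is the first claim.

Now work on the events of Lemmas A.1 and A.2. Let $\tau\in\mathcal T$, let $b=b_S$ be a minimizer at $\tau$, and define $\Delta$ and $d$ as in Lemma A.3. The vector in (A.5) equals $N^{-1}\sum_i\psi_i(b,\tau)-\mathbb U(\tau)/\sqrt N$. So (A.5), (A.6) and Lemma A.3(i) give

$$\big\|m(b,\tau)-\mathbb U(\tau)/\sqrt N\big\|\le C\Big(\sqrt{(d+\epsilon)\eta}+\eta\Big). \tag{A.7}$$

By Lemma A.3(iii) and the inequality of arithmetic and geometric means,

$$cd\le\|\mathbb U(\tau)\|/\sqrt N+\tfrac c2(d+\epsilon)+C\eta.$$

Hence $d+\epsilon\le Z$, where

$$Z=C\Big(\sup_{s\in\mathcal T}\|\mathbb U(s)\|/\sqrt N+\epsilon+\eta\Big)=O_p(\nu)$$

depends on neither $\tau$ nor $S$.

By (A.1), $\xi Z<\min\{c_0,1\}$ with probability approaching one. In that case $d=\|\Delta\|$ and Lemma A.3(ii) applies. Inserting it into (A.7) and using (A.1) gives

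$$\big\|b-\theta(\tau)-\Omega(\tau)^{-1}\mathbb U(\tau)/\sqrt N\big\|\le C\big(\sqrt{Z\eta}+\eta+\xi Z^2\big)=O_p(\gamma).$$

This bound is the same for all $\tau$ and $S$. The left side is convex in $b$, so by Lemma A.1 the bound holds for every minimizer. ∎

## Appendix B - Proof of Theorem 3.2

We use one more standard fact, the Davis–Kahan bound in the form of Yu, Wang and Samworth (2015, Corollary 1). Let $v$ and $\hat v$ be unit eigenvectors for the $k$th largest eigenvalues of symmetric matrices $A$ and $\hat A$, with $v'\hat v\ge0$. If the $k$th eigenvalue of $A$ is at distance at least $\omega>0$ from all the others, then $\|\hat v-v\|\le2^{3/2}\|\hat A-A\|/\omega$.

Keep the notation and the event of Section A.1. The definitions give $B_0'B_0=I_K$, $B\Sigma_FB'=B_0\mathcal VB_0'$ and $F'W_0=\mathcal H$. The matrices $\mathcal V$ and $\mathcal H$ and their inverses are bounded. The nonzero eigenvalues of $B\Sigma_FB'$ are separated from each other and from zero by Assumptions 3.3 and 3.4(i). Since $\|\tilde YM_T\tilde Y'/T-B\Sigma_FB'\|\le Ce$, the Weyl and Davis–Kahan bounds give $\|\Lambda/T-\mathcal V\|+\|\hat B-B_0\|\le Ce$. Comparing

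$$W=(\tilde YM_T)'\hat B\Lambda^{-1}\quad\text{with}\quad W_0=(BF'M_T)'B_0(T\mathcal V)^{-1}$$

gives $\|W-W_0\|\le Ce$. As $H-\mathcal H=F'(W-W_0)$, we also get $\|\check F-F(\mathcal H')^{-1}\|\le Ce$.

The right sides of (A.2)–(A.4) are linear in $R$ with bounded coefficients. Replacing $(\hat B,W,\check F)$ there by $(B_0,W_0,F(\mathcal H')^{-1})$ changes them by at most $Ce^2$, which is $O_p(\gamma)$ by (A.1). Next, replacing $R$ by $\mathbb D/\sqrt N$ changes them by $O_p(\gamma+\delta_N/\sqrt N)$, by Lemma A.4 and Assumptions 3.2(iv) and 3.4(ii). Both bounds are uniform in $\tau$. The resulting expressions are exactly $\mathbb G_B/\sqrt N$, $\mathbb G_F/\sqrt N$ and $\mathbb G_a/\sqrt N$. ∎
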